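# A characterization of the fixed point curves of translates of regular subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterate cyclically, starting at the origin, the underrelaxed projections onto finitely many translates of regular subspaces of a real Hilbert space. As the relaxation parameter λ runs through ]0,1], the limit traces a curve. Bauschke and Edwards showed that this curve is continuous, issues from a least squares solution, and need not be straight.

We determine which curves occur. In $\mathbb R^d$ with $d\ge2$, they are exactly the rational curves that are bounded at infinity and whose poles are simple, nonzero, and on the circle $|\lambda-1|=1$. Hyperplanes suffice to produce them. In Hilbert space we obtain a necessary and sufficient condition on the Taylor coefficients of the curve, provided that the ambient space may be enlarged. We also estimate the number of sets required. Without regularity, the parameters for which the limit exists can form any $F_\sigma$ subset of ]0,1], already for three closed affine subspaces of $\ell_2$.

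## 1. Introduction

In all that follows,
$$X\text{ is a real Hilbert space and }C_1,\dots,C_N\ (N\ge2)\text{ are closed affine subspaces of }X.\tag{1.1}$$
We write $C_j=c_j+L_j$, where $L_j$ is a closed linear subspace and $c_j\in L_j^\perp$, and we put $L:=\bigcap_jL_j$. The projector onto $C_j$ is $P_{C_j}$. For $\lambda\in\,]0,1]$, let
$$Q_\lambda:=\big((1-\lambda)\operatorname{Id}+\lambda P_{C_N}\big)\cdots\big((1-\lambda)\operatorname{Id}+\lambda P_{C_1}\big),\qquad F_\lambda:=\operatorname{Fix}Q_\lambda.\tag{1.2}$$
The subspaces $L_1,\dots,L_N$ are *regular* if $L_1^\perp+\dots+L_N^\perp$ is closed (see [3, Fact 5.2] for equivalent conditions). In finite dimensions this is no restriction.

**Fact 1.1** (Bauschke and Edwards [3, Corollary 3.3, Theorems 6.3 and 6.4]). *Suppose that $L_1,\dots,L_N$ are regular. Then $F_\lambda=f_\lambda+L$ for a unique $f_\lambda\in L^\perp$, and $Q_\lambda^nx\to f_\lambda+P_Lx$ for every $x\in X$. The map $\lambda\mapsto f_\lambda$ is continuous. As $\lambda\to0^+$, it tends to the minimizer of $\sum_jd(\cdot,C_j)^2$ of least norm.*

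In this situation, $f=(f_\lambda)_{\lambda\in]0,1]}$ is called the *fixed point curve* of $C_1,\dots,C_N$. The paper [3] ends with planar examples in which the curve is straight for some orderings of the sets and bent for others. They suggest the following.

**Question 1.2.** *Which maps $f\colon\,]0,1]\to X$ are fixed point curves?*

The examples also contain a clue. Their denominators are
$$\frac{1-(1-\lambda)^N}{\lambda},\qquad 2-\lambda,\qquad 16-16\lambda+5\lambda^2,\tag{1.3}$$
and every root of these polynomials satisfies $|\lambda-1|=1$.

**Definition 1.3** (circular curves). A map $f\colon\,]0,1]\to X$ is *circular* if it is a rational function of $\lambda$ that is bounded at infinity and whose complex poles are simple and belong to $\{\lambda\ne0:|\lambda-1|=1\}$.

**Remark 1.4.** We place Question 1.2 among earlier work.

(i) Attention has centred on the end of the curve at $\lambda=0$, the subject of De Pierro's conjecture [9]. Censor, Eggermont, and Gordon [6] identified this end in Euclidean space, and Fact 1.1 extends their result. For convex sets, see [1] for positive results and [8] for a counterexample.

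(ii) In Euclidean space, the rationality of $f$ follows from Cramer's rule. We know of no earlier description of its poles, and of no converse.

(iii) Komisarski and Paszkiewicz [12] proved that, for closed *convex* sets, $\{\lambda:F_\lambda\neq\varnothing\}$ is an $F_\sigma$ set. They realized every such set with three convex subsets of $\mathbb R^3$, one of which has a curved boundary. In the affine example [3, Example 4.1], this set is empty or all of $]0,1]$.

Our aim is to answer Question 1.2. The results are these.

- In $\mathbb R^d$ with $d\ge2$,

  *the fixed point curves are exactly the circular curves*

  (Theorem 7.1). If the poles and the point $0$ are at least $2\pi/p$ apart along the circle, where $p\ge2$ is an integer, then $27p+d$ hyperplanes suffice.
- If the Hilbert space may be enlarged, fixed point curves are characterized by an inequality for their Taylor coefficients (Theorem 7.2).
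- For $N$ translates of regular subspaces, all singularities of the curve satisfy $|\lambda-1|=1$ and $|\lambda|\ge2\sin(\pi/N)$ (Theorem 3.1). For circular curves with linearly independent residues, this bound gives the exact number of sets needed in an enlarged space, apart from borderline cases (Corollary 6.2).
- Without regularity, every $F_\sigma$ set in Remark 1.4(iii) arises from three *affine* subspaces of $\ell_2$ (Example 6.3).

Section 2 introduces the class of curves that is relevant in Hilbert space, and Section 3 shows that every fixed point curve belongs to it. The converse is proved in Section 4 with an enlargement of the space, and in Section 5 within $\mathbb R^d$. Section 6 treats the least number of sets and the irregular case. The characterizations are assembled in Section 7, which closes with planar examples.

## 2. Notation and auxiliary results

Let $\Pi_j$ be the projector onto $L_j^\perp$, so that
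$$(1-\lambda)x+\lambda P_{C_j}x=x+\lambda(c_j-\Pi_jx).\tag{2.1}$$
We say that $C_1,\dots,C_N$ *generate* $f$ if $\sum_jL_j^\perp=X$ and $f_\lambda\in F_\lambda$ for every $\lambda\in\,]0,1]$. The subspaces are then regular and $L=\{0\}$. Hence $F_\lambda=\{f_\lambda\}$ and $f$ is the fixed point curve.

An *enlargement* of $X$ is a real Hilbert space containing $X$ as a closed subspace. Spaces and operators are complexified when necessary. We write $\mathbb T$ for the unit circle and $\preceq$ for the order on self-adjoint operators.

A family $(v_\zeta)$ indexed by a conjugation-invariant subset of $\mathbb T$ is *symmetric* if $v_{\bar\zeta}=\overline{v_\zeta}$. By partial fractions, $f$ is circular if and only if
$$f_\lambda=a+\sum_{\zeta\in\Omega}\frac{\lambda}{\lambda-1+\zeta}\,v_\zeta,\tag{2.2}$$
where $a\in X$, the set $\Omega\subset\mathbb T\setminus\{1\}$ is finite, and $(v_\zeta)_{\zeta\in\Omega}$ is a symmetric family of nonzero vectors. The $v_\zeta$ are nonzero multiples of the residues.

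**Definition 2.1** (admissible curves). A map $f\colon\,]0,1]\to X$ is *admissible* if
$$f_\lambda=a+\lambda V\big(U-(1-\lambda)\operatorname{Id}\big)^{-1}h,\tag{2.3}$$
where $a\in X$, $h$ lies in a real Hilbert space $H$, $U$ is an orthogonal operator on $H$ with $U-\operatorname{Id}$ invertible, and $V\colon H\to X$ is a bounded linear operator such that, for some $m\ge1$ and $\alpha>0$,
$$(\forall y\in H)\quad\sum_{k=0}^{m-1}\|VU^ky\|^2\ge\alpha\|y\|^2.\tag{2.4}$$

**Proposition 2.2.** *Circular curves are admissible. If $\dim X<\infty$, then admissible curves are circular.*

*Proof.* Given (2.2), let $H$ consist of the symmetric elements of $\mathbb C^\Omega$, and set
$$(Uy)_\zeta:=\zeta y_\zeta,\qquad Vy:=\sum_\zeta y_\zeta v_\zeta,\qquad h:=(1,\dots,1).\tag{2.5}$$
Then (2.3) holds. If $VU^ky=0$ for $0\le k<|\Omega|$, then $y=0$ because Vandermonde matrices are invertible. As $\dim H<\infty$, this gives (2.4).

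Conversely, (2.4) implies $\dim H\le m\dim X$. When this is finite, expanding $h$ in eigenvectors of $U$ turns (2.3) into (2.2). ☐

Admissibility can be read off from the curve alone. The proof uses the Banach limit device of Sz.-Nagy [14].

**Proposition 2.3.** *A curve $f$ is admissible if and only if*
$$f_\lambda=a+\lambda\sum_{n=0}^\infty(1-\lambda)^nu_n,\tag{2.6}$$
*where $a,u_0,u_1,\ldots\in X$ and, for some $m\ge1$ and $\kappa>0$, every finite real linear combination $w$ of the shifted sequences $(u_{n+j})_{n\ge0}$, $j\ge0$, satisfies*
$$\sup_{k\ge0}\|w_0+\dots+w_k\|\le\kappa\inf_{n\ge0}\big(\|w_n\|+\dots+\|w_{n+m-1}\|\big).\tag{2.7}$$

*Proof.* Let $f$ be admissible. Then (2.6) holds with $u_n=VU^{-n-1}h$, and each $w$ has the form $w_n=VU^{-n}y$. Its partial sums have norm at most $2\|V\|\|(U-\operatorname{Id})^{-1}\|\|y\|$. By (2.4), applied to $U^{-n-m+1}y$, the infimum in (2.7) is at least $\sqrt\alpha\|y\|$. Thus (2.7) holds.

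Conversely, assume (2.6) and (2.7). The sequences $w$ are bounded, so a Banach limit defines a semi-inner product $\operatorname{LIM}_n\langle w_n,w_n'\rangle$ on them, with seminorm $|\cdot|$. By (2.7) and the Cauchy–Schwarz inequality,
$$\sup_k\|w_0+\dots+w_k\|\le\kappa m|w|.\tag{2.8}$$
Hence $|\cdot|$ is a norm. Let $H$ be the completion. The map $Vw:=w_0$ is bounded, and the shift $(Sw)_n:=w_{n+1}$ is an isometry.

By (2.8), $\|\sum_{j<k}S^j\|\le2\kappa m$ for all $k$. Thus $\operatorname{Id}-\frac1k\sum_{j<k}S^j$ is invertible for large $k$. It equals $\operatorname{Id}-S$ times a polynomial in $S$, so $\operatorname{Id}-S$ is invertible. The spectrum of a nonsurjective isometry is the closed unit disc; therefore $S$ is orthogonal.

With $U:=S^{-1}$ and $h:=Uu$, we have $u_n=VU^{-n-1}h$, which is (2.3). Finally, (2.7) gives $|w|\le\sup_n\|w_n\|\le2\kappa\sum_{k<m}\|VS^kw\|$. The resulting bound on $|w|$ extends to $H$, and $w=U^{m-1}y$ yields (2.4). ☐

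Given orthogonal projectors $\Pi_1,\dots,\Pi_N$ on $X$ and an operator $V_0\colon H\to X$, consider the recursion
$$V_j:=(\operatorname{Id}-\Pi_j)V_{j-1}+\Pi_jV_{j-1}U.\tag{2.9}$$
To construct sets with a prescribed curve, it suffices to make this recursion return to its starting point.

**Proposition 2.4.** *Let $f$ be given by (2.3). Suppose that $V_0=V_N=V$ in (2.9) and that $\sum_j\operatorname{ran}\Pi_j=X$. Then the sets $C_j:=c_j+\ker\Pi_j$, where $c_j:=\Pi_j(a+V_{j-1}h)$, generate $f$.*

*Proof.* Put $y:=(U-(1-\lambda)\operatorname{Id})^{-1}h$ and $x_j:=a+\lambda V_jy$. Since $(U-\operatorname{Id})y=h-\lambda y$,
$$x_j-x_{j-1}=\lambda\Pi_jV_{j-1}(h-\lambda y)=\lambda(c_j-\Pi_jx_{j-1}).$$
By (2.1), $Q_\lambda x_0=x_N$. Moreover, $x_0=x_N=f_\lambda$. ☐

For an orthogonal projector $\Pi$ and $q\in\mathbb C$, let $B_\Pi(q):=\operatorname{Id}-\Pi+q\Pi$. For $q\in\mathbb T$, this operator is unitary with inverse $B_\Pi(\bar q)$. On eigenvectors, (2.9) reads
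$$Uy=\zeta y\quad\Longrightarrow\quad V_jy=B_{\Pi_j}(\zeta)\cdots B_{\Pi_1}(\zeta)V_0y.\tag{2.10}$$
These are Blaschke–Potapov products, and (2.3) is modelled on Clark's spectral representation for inner functions [7]. No result of that theory is needed below.

## 3. The circle

**Theorem 3.1** (circle theorem). *Suppose that $L_1,\dots,L_N$ are regular. Then the fixed point curve is admissible, with $m=N$ and*
$$2\sin(\pi/N)\,\|(U-\operatorname{Id})^{-1}\|\le1.\tag{3.1}$$
*In particular, it extends holomorphically to the complement, in the Riemann sphere, of the arc*
$$\Gamma_N:=\{\lambda\in\mathbb C:|\lambda-1|=1,\ |\lambda|\ge2\sin(\pi/N)\}.$$

*Proof.* We start from the classical triangular form of a Kaczmarz sweep (see [13, Chapter V]). Let $\mathbf X:=L_1^\perp\oplus\dots\oplus L_N^\perp$ and $\mathbf c:=(c_j)_j$. Define $A\colon X\to\mathbf X$ and $K\colon\mathbf X\to\mathbf X$ by
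$$Ax:=(\Pi_jx)_j,\qquad(Ky)_j:=\Pi_j(y_1+\dots+y_{j-1}).$$
Then $A^*y=\sum_jy_j$ and $K^N=0$. Put $H:=\ker A^*$. By regularity, $A^*$ has closed range, and hence so does $A$. Its Moore–Penrose inverse $A^\dagger$ is therefore bounded, vanishes on $H$, and satisfies $A^\dagger A=P_{L^\perp}$ and $AA^\dagger=\operatorname{Id}-P_H$.

Let $K_0:=P_HK|_H$. For $y\in H$,
$$2\langle K_0y,y\rangle=\Big\|\sum_jy_j\Big\|^2-\|y\|^2=-\|y\|^2.$$
Thus $K_0+K_0^*=-\operatorname{Id}$, so $K_0$ is normal and invertible. Consequently
$$U:=\operatorname{Id}+K_0^{-1}=-K_0^*K_0^{-1}\tag{3.2}$$
is orthogonal, and $(U-\operatorname{Id})^{-1}=K_0$.

Now set $x_0:=f_\lambda$, $z_j:=c_j-\Pi_jx_{j-1}$, and $x_j:=x_{j-1}+\lambda z_j$. Since $x_N=x_0$, the vector $z=(z_j)_j$ lies in $H$. Moreover,
$$Af_\lambda+z+\lambda Kz=\mathbf c.\tag{3.3}$$
Applying $P_H$ gives $(\operatorname{Id}+\lambda K_0)z=h$, where $h:=P_H\mathbf c$. By (3.2), this means
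$$z=(U-\operatorname{Id})\big(U-(1-\lambda)\operatorname{Id}\big)^{-1}h.$$
Applying $A^\dagger$ to (3.3) now gives (2.3), with $a:=A^\dagger\mathbf c$ and $V:=-A^\dagger K(U-\operatorname{Id})$.

For $y\in H$, we have $AVy=-(\operatorname{Id}-P_H)K(U-\operatorname{Id})y=y-K(U-\operatorname{Id})y$. Iterating this identity and using $K^N=0$, we obtain
$$y=\sum_{k=0}^{N-1}K^kAV(U-\operatorname{Id})^ky.$$
This implies (2.4) with $m=N$.

To prove (3.1), take $y,y'\in H$. Put $s_j:=y_1+\dots+y_{j-1}$, so that $s_{N+1}=s_1$, and let $s$ be the mean of $s_1,\dots,s_N$. The discrete Wirtinger inequality for periodic sequences [10], applied to each coordinate, states that
$$4\sin^2(\pi/N)\sum_{j=1}^N\|s_j-s\|^2\le\sum_{j=1}^N\|s_{j+1}-s_j\|^2=\|y\|^2.$$
Since $\sum_jy_j'=0$, we have $\langle K_0y,y'\rangle=\sum_j\langle s_j-s,y_j'\rangle$, and (3.1) follows. Hence $1-\zeta\in\Gamma_N$ for every $\zeta$ in the spectrum of $U$, which proves the last assertion. ☐

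## 4. Realization in an enlarged space

We steer (2.9) through the Gram operators $V_j^*V_j$. This viewpoint comes from quantum query complexity [2]. The repeated small step in Proposition 4.1(ii) follows an idea of Belovs and Yolcu [4].

Let $U$ be a surjective linear isometry of a real or complex Hilbert space $H$. For an operator $G$ on $H$, set
$$\tau G:=U^*GU,\qquad M_rG:=\frac1r\sum_{k=0}^{r-1}\tau^kG.$$
A *step* replaces $G\succeq0$ by $G-D+\tau D$, where $0\preceq D\preceq G$. We write $G\to_nG'$ if $n$ steps lead from $G$ to $G'$. Since $D=0$ is allowed, $n$ may always be increased.

**Proposition 4.1.**

(i) *If $G\succeq0$, then $G\to_{r-1}M_rG\to_{r-1}\tau^{r-1}G$.*

(ii) *Suppose that $G_1,G_2\succeq\beta\operatorname{Id}$ with $\beta>0$, and that $G_2-G_1=\tau D-D$ with $D$ self-adjoint. Then $G_1\to_nG_2$ for every positive integer $n\ge2\|D\|/\beta$.*

(iii) *If $V_0\colon H\to Y$ is a bounded operator into a Hilbert space and $V_0^*V_0\to_nG'$, then there are orthogonal projectors $\Pi_1,\dots,\Pi_n$ on a finite power $Y^k\supset Y$ for which (2.9) gives $V_n^*V_n=G'$.*

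*Proof.* (i): Write $G$ as a sum of $r$ copies of $G/r$, numbered $0,\dots,r-1$. One step can apply $\tau$ to any selection of the summands. Apply it to summand $k$ exactly $k$ times during the first $r-1$ steps, and $r-1-k$ times during the next $r-1$ steps.

(ii): The operator $D':=(D+\|D\|\operatorname{Id})/n$ satisfies $0\preceq D'\preceq\beta\operatorname{Id}$ and $\tau D'-D'=(G_2-G_1)/n$. Every point of the segment $[G_1,G_2]$ dominates $D'$, so we may use $D'$ in $n$ consecutive steps.

(iii): Let $0\preceq D\preceq V_0^*V_0$. The map $V_0y\mapsto D^{1/2}y$ extends to a contraction on $Y$. Hence $D=V_0^*TV_0$ for some $0\preceq T\preceq\operatorname{Id}$. The operator
$$\Pi_1:=\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&\operatorname{Id}-T\end{pmatrix}$$
is an orthogonal projector on $Y\oplus Y$. Identifying $Y$ with the first summand, we have $V_0^*\Pi_1V_0=D$, and so $V_1^*V_1=V_0^*V_0-D+\tau D$. Repeat this for each step, extending the earlier projectors by zero. ☐

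**Theorem 4.2.** *Every admissible curve in $X$ is generated by finitely many closed affine subspaces of some finite power $X^k\supset X$.*

*Proof.* On $\widehat H:=X\oplus H$, put $\widehat U:=\operatorname{Id}\oplus U$ and $\widehat V(x,y):=x+Vy$. Let $G:=\widehat V^*\widehat V$, and form $\tau$ with $\widehat U$.

The consecutive differences of the vectors $\widehat V\widehat U^k(x,y)=x+VU^ky$, $0\le k\le m$, are $VU^k(U-\operatorname{Id})y$. By (2.4) and the invertibility of $U-\operatorname{Id}$, these vectors bound $\|y\|$, and then also $\|x\|$, up to a constant. Thus, with $r:=m+1$, we have $G_1:=M_rG\succeq\beta\operatorname{Id}$ for some $\beta>0$.

The same bound holds for $G_2:=\tau^{-r}G_1=M_r\tau^{-r}G$. Also $G_2-G_1=\tau D-D$ for $D:=-\sum_{k=1}^r\tau^{-k}G_1$. By Proposition 4.1(i)&(ii), finitely many steps lead from $G$ through $G_1$ and $G_2$ to $\tau^{-1}G$.

Proposition 4.1(iii) supplies projectors $\Pi_1,\dots,\Pi_{N-1}$ on some $X^k$ such that the recursion started at $\widehat V$ satisfies $\widehat V_{N-1}^*\widehat V_{N-1}=\tau^{-1}G$. Take $\Pi_N:=\operatorname{Id}$. Then $\widehat V_N=\widehat V_{N-1}\widehat U$ has Gram operator $G$, so it annihilates every vector $(-Vy,y)$. Since $\widehat U$ fixes $(x,0)$, we also have $\widehat V_N(x,0)=x$. Therefore $\widehat V_N(0,y)=Vy$.

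Restricted to $H$, the recursion thus returns to $V$, and Proposition 2.4 applies. ☐

## 5. Hyperplanes

In this section $X=\mathbb R^d$ with $d\ge2$, and no additional dimensions are available. Fix $\Omega$ as in (2.2) and an integer $p\ge2$ such that
$$\text{distinct points of }\Omega_1:=\Omega\cup\{1\}\text{ are at arc distance at least }2\pi/p.\tag{5.1}$$
Put $n:=2\lfloor9p/4\rfloor$. This integer is even, and $4(p-1)+\lceil p/2\rceil\le n\le9p/2$.

Interpolation results of the following kind are known from super-resolution; see [5] for scalars and [16] for vectors. Proposition 4.1 gives a short proof of the version we need.

**Proposition 5.1.** *Given unit vectors $(w_\zeta)_{\zeta\in\Omega_1}$ in $\mathbb C^s$, there is a $\mathbb C^s$-valued polynomial $g$ of degree at most $n$ such that $\|g\|\le1$ on $\mathbb T$ and $g(\zeta)=w_\zeta$ on $\Omega_1$.*

*Proof.* On $H=\mathbb C^{\Omega_1}$, with standard basis $(e_\zeta)$, let $Ue_\zeta:=\zeta e_\zeta$. Define $V_0e_\zeta:=1\in\mathbb C$ and $We_\zeta:=w_\zeta$. Set $G:=V_0^*V_0$ and $G':=W^*W$, and let
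$$G_1:=M_p^2G,\qquad G_2:=M_p^2\tau^{-2(p-1)}G'.$$
By Proposition 4.1(i), $G\to_{2(p-1)}G_1$ and $G_2\to_{2(p-1)}G'$.

The map $\tau$ multiplies the $(\zeta,\eta)$ entry of a matrix by $\bar\zeta\eta$. Hence $G_1$ and $G_2$ have unit diagonal, and their other entries have modulus at most $4/(p|\zeta-\eta|)^2$. On either side of $\zeta$, the $l$-th nearest point of $\Omega_1$ is at arc distance at least $2\pi l/p$. Therefore
$$\sum_{\eta\ne\zeta}\frac4{p^2|\zeta-\eta|^2}\le\frac1{p^2}\sum_{l=1}^{p-1}\frac1{\sin^2(\pi l/p)}=\frac{p^2-1}{3p^2}<\frac13,\tag{5.2}$$
and so $G_1,G_2\succeq\frac23\operatorname{Id}$.

Let $D$ be the Hermitian matrix with zero diagonal and off-diagonal entries $(G_2-G_1)_{\zeta\eta}/(\bar\zeta\eta-1)$. Then $\tau D-D=G_2-G_1$. Since $|\zeta-\eta|\ge2\sin(\pi/p)\ge4/p$, (5.2) bounds the absolute row sums of $D$, and hence $\|D\|$, by $p/6$. Proposition 4.1(ii) gives $G_1\to_{\lceil p/2\rceil}G_2$. Altogether, $G\to_nG'$.

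Take the projectors from Proposition 4.1(iii), and let $b(q):=B_{\Pi_n}(q)\cdots B_{\Pi_1}(q)(1,0,\dots,0)$. Then $\|b\|=1$ on $\mathbb T$. By (2.10), the vectors $b(\zeta)$ have the same Gram matrix as the $w_\zeta$. Thus some contraction $J$ maps each $b(\zeta)$ to $w_\zeta$, and we take $g:=Jb$. ☐

A *product of length $k$* will mean $B(q)=B_{\Pi_k}(q)\cdots B_{\Pi_1}(q)$, where the $\Pi_j$ are rank-one orthogonal projectors on $\mathbb R^d$. The next proof uses the completion and degree reduction familiar from filter banks [15] and quantum signal processing [11].

**Proposition 5.2.** *Let $e,e'\in\mathbb R^d$ be orthonormal, and let $(w_\zeta)_{\zeta\in\Omega}$ be a symmetric family of unit vectors orthogonal to $e'$. Then some product $B$ of length $n$ satisfies $B(\zeta)e=w_\zeta$ on $\Omega$.*

*Proof.* Put $w_1:=e$ and apply Proposition 5.1 in the orthogonal complement of $e'$. After averaging $g(q)$ with $\overline{g(\bar q)}$, we may assume that $g$ has real coefficients. Then $1-\|g\|^2$ is a nonnegative cosine polynomial on $\mathbb T$. By the Fejér–Riesz theorem, it equals $|b|^2$ for a real polynomial $b$ of degree at most $n$. The polynomial $u:=g+be'$ has norm $1$ on $\mathbb T$, and $u(\zeta)=w_\zeta$ on $\Omega_1$.

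Suppose that $u(q)=\sum_{j=0}^ku_jq^j$ has degree $k\ge1$. The coefficient of $q^k$ in $\|u\|^2$ is $\langle u_k,u_0\rangle$, which must vanish. If $\Pi$ projects onto $\mathbb Ru_k$, then $B_\Pi(q)^{-1}u(q)$ is therefore a real polynomial of smaller degree. It has norm $1$ on $\mathbb T$ and value $e$ at $1$.

By induction, $u(q)=B(q)e$ for a product $B$ of length at most $n$. To reach length exactly $n$, append on the right factors whose projector has range $\mathbb Re'$. These fix $e$. ☐

**Proposition 5.3.** *Let $e_1,e_2\in\mathbb R^d$ be orthonormal, and let $(w_\zeta)_{\zeta\in\Omega}$ be a symmetric family of unit vectors, with $w_{-1}\perp e_2$ if $-1\in\Omega$. Then some product $B$ of length $3n$ satisfies $B(\zeta)e_1=w_\zeta$ on $\Omega$.*

*Proof.* Let $Y:=\operatorname{span}\{e_1,e_2\}$, and let $S$ be a reflection of $Y$ fixing a unit vector $e$. Let $(\varphi_\zeta)$ be real numbers with $\varphi_{\bar\zeta}=-\varphi_\zeta$. Proposition 5.2, applied in $Y$, gives a product of length $n$ whose value at $\zeta$ maps $e$ to $\zeta^{n/2}\exp(\mathrm i\varphi_\zeta)e$. This value is unitary with determinant $\zeta^n$, so it equals $\zeta^{n/2}\exp(\mathrm i\varphi_\zeta S)$. Regarded in $\mathbb R^d$, the product acts as the identity on $Y^\perp$.

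Use this first with the reflection exchanging $e_1$ and $e_2$ and with angles $\psi_\zeta$, and then with the reflection fixing $e_1$ and with angles $\varphi_\zeta$. We obtain a product $B'$ of length $2n$ such that
$$B'(\zeta)e_1=\zeta^n\big(\exp(\mathrm i\varphi_\zeta)\cos\psi_\zeta\,e_1+\mathrm i\exp(-\mathrm i\varphi_\zeta)\sin\psi_\zeta\,e_2\big).\tag{5.3}$$
Every vector in the complexification of $Y$ is a multiple of a vector of this form. For $\operatorname{Im}\zeta>0$, choose the angles so that $P_Yw_\zeta\in\mathbb CB'(\zeta)e_1$. The same relation then holds at $\bar\zeta$ by symmetry. It holds at $-1$, where both angles vanish, by hypothesis.

The unit vectors $B'(\zeta)^{-1}w_\zeta$ thus form a symmetric family orthogonal to $e_2$. By Proposition 5.2, they equal $B''(\zeta)e_1$ for a product $B''$ of length $n$. Take $B:=B'B''$. ☐

**Theorem 5.4.** *Let $d\ge2$. A circular curve (2.2) in $\mathbb R^d$ satisfying (5.1) is generated by at most $27p+d$ hyperplanes of $\mathbb R^d$.*

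*Proof.* Put $\hat v_\zeta:=v_\zeta/\|v_\zeta\|$. Choose an orthonormal basis $e_1,\dots,e_d$, with $e_2$ orthogonal to the real vector $v_{-1}$ if $-1\in\Omega$. Proposition 5.3 provides products $B^{(1)}$ and $B^{(2)}$ of length $3n$ such that
$$(\forall\zeta\in\Omega)\quad B^{(1)}(\bar\zeta)e_1=\hat v_\zeta,\qquad B^{(2)}(\zeta)e_1=\bar\zeta\hat v_\zeta.$$
Let $\widetilde B^{(1)}$ consist of the factors of $B^{(1)}$ in reverse order, so that $\widetilde B^{(1)}(\zeta)=B^{(1)}(\bar\zeta)^{-1}$. The $d$ coordinate projectors give the product $q\operatorname{Id}$. Hence
$$B(q):=q\,B^{(2)}(q)\widetilde B^{(1)}(q)$$
is a product of length $N=6n+d\le27p+d$, and $B(\zeta)v_\zeta=v_\zeta$ on $\Omega$.

For the data (2.5), formula (2.10) now gives $V_N=V$. The ranges of the projectors span $\mathbb R^d$, so Proposition 2.4 applies. ☐

## 6. Few sets, and an irregular example

When $V$ is bounded below, the strict form of (3.1) is sufficient for $N\ge3$ sets in an enlargement.

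**Theorem 6.1.** *Let $f$ be admissible with $V$ bounded below. Let $N\ge3$, and suppose that*
$$2\sin(\pi/N)\,\|(U-\operatorname{Id})^{-1}\|<1.\tag{6.1}$$
*Then $f$ is generated by $N$ closed affine subspaces of an enlargement of $X$, which is finite-dimensional if $X$ is. If $a=0$, the vectors $c_j$ can be taken arbitrarily small.*

*Proof.* Let $\mathcal H$ be the complexification of $H$. Put $\omega:=\exp(2\pi\mathrm i/N)$ and $\gamma:=\frac12\cot(\pi/N)$, so that $(\omega-1)^{-1}=-\frac12-\mathrm i\gamma$. Since $U$ is unitary on $\mathcal H$, we have $(U-\operatorname{Id})^{-1}=-\frac12\operatorname{Id}+\mathrm iJ$ with $J$ self-adjoint. Condition (6.1) says that $\|J\|<\gamma$. The operators $E_\pm:=\big(\frac12(\operatorname{Id}\mp J/\gamma)\big)^{1/2}$ are thus invertible, and
$$E_+^2+E_-^2=\operatorname{Id},\qquad\frac{E_+^2}{\omega-1}+\frac{E_-^2}{\bar\omega-1}=(U-\operatorname{Id})^{-1}.\tag{6.2}$$
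Define operators from $\mathcal H$ to $\mathcal H^2$ by
$$Z_j:=\begin{pmatrix}\omega^jE_+\\ \bar\omega^jE_-\end{pmatrix},\qquad W_j:=\begin{pmatrix}\omega^{j+1}(\omega-1)^{-1}E_+\\ \bar\omega^{j+1}(\bar\omega-1)^{-1}E_-\end{pmatrix}(U-\operatorname{Id}).$$
By (6.2), each $Z_j$ is an isometry, $\|W_jy\|=\|(U-\operatorname{Id})y\|/|\omega-1|$, and
$$W_j-W_{j-1}=Z_j(U-\operatorname{Id}),\qquad W_N=W_0,\qquad Z_j^*(W_{j-1}-Z_j)=0.\tag{6.3}$$
In particular, $\|(W_{j-1}-Z_j)y\|^2=\|W_{j-1}y\|^2-\|y\|^2$. By (6.1), $W_{j-1}-Z_j$ is bounded below.

Because $V$ is bounded below, for all small $\varepsilon>0$ there is an operator $T\succeq0$ on $H$ with $\|Ty\|^2=\|Vy\|^2-\varepsilon^2\|W_0y\|^2$. Regard $\mathcal H^2$ as a real Hilbert space, and set
$$\widehat X:=\mathcal H^2\oplus H\oplus(\operatorname{ran}V)^\perp,\qquad V_jy:=(\varepsilon W_jy,Ty,0)\quad(y\in H).$$
The linear isometry $Vy+x\mapsto V_0y+(0,0,x)$, where $x\perp\operatorname{ran}V$, makes $\widehat X$ an enlargement of $X$ in which $V_0=V_N=V$. Let
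$$L_j:=\big\{\big(\varepsilon(W_{j-1}-Z_j)y,\,Ty,\,0\big):y\in H\big\}.$$
This is the graph of a bounded operator defined on a closed real subspace of $\mathcal H^2$. Hence $L_j$ is closed and $L_j^\perp+\mathcal H^2=\widehat X$.

By (6.3), $Z_j\mathcal H\subset L_j^\perp$. It follows that $\Pi_jV_{j-1}y=(\varepsilon Z_jy,0,0)$, and so the $V_j$ satisfy (2.9). Since $N\ge3$, we have $\sum_j\omega^{2j}=0$. Therefore $\sum_jZ_jZ_j^*=N\operatorname{diag}(E_+^2,E_-^2)$, which is invertible. Thus $\sum_jL_j^\perp$ contains $\mathcal H^2$, and hence equals $\widehat X$.

Proposition 2.4 now applies. If $a=0$, it gives $\|c_j\|=\varepsilon\|h\|$. ☐

**Corollary 6.2** (the least number of sets). *Let $f$ be a nonconstant circular curve (2.2) whose vectors $v_\zeta$ are linearly independent over $\mathbb C$. Let $\theta$ be the least positive number with $\exp(\mathrm i\theta)\in\Omega$, and suppose that $2\pi/\theta$ is not an integer. Then the least number of translates of regular subspaces that have fixed point curve $f$, in some enlargement of $X$, is $\lceil2\pi/\theta\rceil$.*

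*Proof.* The curve has a pole of modulus $2\sin(\theta/2)$, so Theorem 3.1 forces $N\ge2\pi/\theta$. For the data (2.5), $V$ is injective on a finite-dimensional space and $\|(U-\operatorname{Id})^{-1}\|=1/(2\sin(\theta/2))$. Theorem 6.1 applies with $N=\lceil2\pi/\theta\rceil\ge3$. ☐

Because the vectors $c_j$ in Theorem 6.1 can be small, infinitely many such configurations can be combined.

**Example 6.3** (three irregular affine subspaces). *For every $F_\sigma$ set $\Lambda\subset\,]0,1]$, there are three closed affine subspaces of $\ell_2$ such that $\{\lambda\in\,]0,1]:F_\lambda\ne\varnothing\}=\Lambda$.*

*Proof.* Write $\Lambda$ as an increasing union of compact sets $\Lambda_1,\Lambda_2,\dots$. Put $\psi(0):=0$ and $\psi(\lambda):=\inf\{k:\lambda\in\Lambda_k\}$ for $\lambda>0$, where $\inf\varnothing=+\infty$. This function is lower semicontinuous on $[0,1]$. It is therefore the increasing limit of the continuous functions $\psi_k(\lambda):=\inf_t\big(\psi(t)+k|\lambda-t|\big)$, and $\psi_0=0$. The functions $\varphi_k:=(\psi_k-\psi_{k-1})^{1/2}$ are continuous, vanish at $0$, and satisfy $\sum_{k\ge1}\varphi_k^2=\psi$.

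Consider the real and imaginary parts of $\lambda/(\lambda-1+\zeta)$, where $\zeta\in\mathbb T$ and $\operatorname{Re}\zeta<-\frac12$. Their span is dense in the continuous functions on $[0,1]$ that vanish at $0$. Indeed, suppose that a real measure $\mu$ annihilates them. Then $\int\lambda(\lambda-z)^{-1}d\mu(\lambda)$ vanishes for $z$ on an arc, and hence on $\mathbb C\setminus[0,1]$. Expansion at infinity gives $\int\lambda^l\,d\mu=0$ for all $l\ge1$. Density follows from the Weierstrass and Hahn–Banach theorems.

Approximate $\varphi_k$ by such a scalar curve (2.2) with $a=0$. Replace each $v_\zeta$ by $(v_\zeta,\delta,\delta\zeta,\dots,\delta\zeta^{|\Omega|-1})$, with $\delta>0$ small. This gives a circular curve $f^{(k)}$ with linearly independent residues and
$$(\forall\lambda\in\,]0,1])\quad\big|\|f_\lambda^{(k)}\|-\varphi_k(\lambda)\big|\le2^{-k}.\tag{6.4}$$
Since $\operatorname{Re}\zeta<-\frac12$, condition (6.1) holds with $N=3$. Hence $f^{(k)}$ is generated by three sets $c_j^{(k)}+L_j^{(k)}$ in a nonzero Euclidean space $X_k$, with $\|c_j^{(k)}\|\le2^{-k}$.

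In $\bigoplus_kX_k\cong\ell_2$, let $C_j:=(c_j^{(k)})_k+\bigoplus_kL_j^{(k)}$. The map $Q_\lambda$ acts on each summand separately. It therefore has a fixed point exactly when $\sum_k\|f_\lambda^{(k)}\|^2<\infty$. By (6.4), this means $\psi(\lambda)<\infty$, that is, $\lambda\in\Lambda$. ☐

By the dichotomy [3, Theorem 3.4], every orbit of $Q_\lambda$ converges in norm if $F_\lambda\ne\varnothing$, and every orbit tends to infinity in norm otherwise. So there are three closed affine subspaces for which the method converges precisely when $\lambda\in\,]0,1]$ is rational.

## 7. Main results

**Theorem 7.1** (fixed point curves in Euclidean space). *Let $d\ge2$ and $f\colon\,]0,1]\to\mathbb R^d$. The following are equivalent.*

(i) *$f$ is the fixed point curve of finitely many affine subspaces of $\mathbb R^d$.*

(ii) *There are finitely many hyperplanes of $\mathbb R^d$ for which $F_\lambda=\{f_\lambda\}$ for all $\lambda\in\,]0,1]$.*

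(iii) *$f$ is rational and bounded at infinity, and its poles are simple, nonzero, and on the circle $|\lambda-1|=1$.*

*Among the curves satisfying (5.1) for a given integer $p\ge2$, the worst-case number of hyperplanes needed in (ii) lies between $\max\{p,d\}$ and $27p+d$.*

*Proof.* Theorem 3.1 and Proposition 2.2 give (i)⇒(iii). Theorem 5.4 gives (iii)⇒(ii) and the upper bound. The implication (ii)⇒(i) is immediate.

For the lower bound, (ii) requires $L=\{0\}$, and hence $N\ge d$. A curve with $\Omega=\{\exp(\pm2\pi\mathrm i/p)\}$ satisfies (5.1) and requires $N\ge p$ by Theorem 3.1. ☐

**Theorem 7.2** (fixed point curves in Hilbert space). *For $f\colon\,]0,1]\to X$, the following are equivalent.*

(i) *$f$ is the fixed point curve of finitely many translates of regular subspaces of some enlargement of $X$.*

(ii) *$f$ has an expansion (2.6) that satisfies (2.7) for some $m$ and $\kappa$.*

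(iii) *$f$ is admissible.*

*The enlargement in (i) can be taken to be a finite power of $X$.*

*Proof.* If (i) holds, then Theorem 3.1 and Proposition 2.3 give the expansion in the enlargement. The vector $a$ is the limit of $f_\lambda$ as $\lambda\to0^+$, and the $u_n$ are, up to sign, the Taylor coefficients of $(f_\lambda-a)/\lambda$ at $1$. They therefore lie in $X$, and (ii) holds. Proposition 2.3 gives (ii)⇒(iii). Theorem 4.2 gives (iii)⇒(i) and the last assertion. ☐

**Remark 7.3.** The enlargement cannot always be omitted, and Theorem 7.1 fails for $d=1$. The proper affine subspaces of $\mathbb R$ are singletons, and for these [3, Example 6.5] shows that $\Omega$ consists of roots of unity. We do not decide whether the enlargement can be omitted when $\dim X=\infty$.

We finish in the plane.

**Example 7.4** (straight and bent curves). For $N=2$, (3.1) forces $U=-\operatorname{Id}$, so the fixed point curve lies on a line. The bent curves of [3, Example 6.7] come from four lines and have the poles $(8\pm4\mathrm i)/5$. Their two conjugate residues are linearly independent, since otherwise the curves would be straight. Here $\cos\theta=-\frac35$, so $2<2\pi/\theta<3$. By Corollary 6.2, each of these curves is also produced by three affine subspaces of a larger Euclidean space, and not by two.

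**Example 7.5** (conics). By Theorem 7.1, there are finite families of lines in $\mathbb R^2$ with the fixed point curves
$$\Big(\frac{2-2\lambda}{\lambda^2-2\lambda+2},\ \frac{2\lambda-\lambda^2}{\lambda^2-2\lambda+2}\Big)\qquad\text{and}\qquad\Big(\frac{\lambda^2-2\lambda+2}{\lambda^2-3\lambda+3},\ \frac{\lambda^2-3\lambda+3}{\lambda^2-2\lambda+2}\Big).$$
The first is a quarter of a circle, and the second is an arc of a hyperbola. No nonconstant fixed point curve in $\mathbb R^2$ lies on a parabola. In suitable affine coordinates it would read $(r,r^2)$, with $r$ rational, nonconstant, and bounded at infinity, and then $r^2$ would have a multiple pole.

## References

[1] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "Asymptotic behavior of compositions of under-relaxed nonexpansive operators," *J. Dyn. Games*, vol. 1, pp. 331–346, 2014.

[2] H. Barnum, M. Saks, and M. Szegedy, "Quantum query complexity and semi-definite programming," in *Proc. 18th IEEE Conference on Computational Complexity*, pp. 179–193, 2003.

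[3] H. H. Bauschke and M. R. Edwards, "A conjecture by De Pierro is true for translates of regular subspaces," *J. Nonlinear Convex Anal.*, vol. 6, pp. 93–116, 2005.

[4] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003.

[5] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, pp. 906–956, 2014.

[6] Y. Censor, P. P. B. Eggermont, and D. Gordon, "Strong underrelaxation in Kaczmarz's method for inconsistent systems," *Numer. Math.*, vol. 41, pp. 83–92, 1983.

[7] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, pp. 169–191, 1972.

[8] R. Cominetti, V. Roshchina, and A. Williamson, "A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections," arXiv:1801.03216.

[9] A. R. De Pierro, "From parallel to sequential projection methods and vice versa in convex feasibility: Results and conjectures," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, pp. 187–201, 2001.

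[10] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.

[11] J. Haah, "Product decomposition of periodic functions in quantum signal processing," arXiv:1806.10236.

[12] A. Komisarski and A. Paszkiewicz, "On the stability of the existence of fixed points for the projection-iterative methods with relaxation," arXiv:1405.5183.

[13] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.

[14] B. Sz.-Nagy, "On uniformly bounded linear transformations in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 11, pp. 152–157, 1947.

[15] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.

[16] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, vol. 64, pp. 5145–5157, 2016.
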